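\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\E{{\mathcal{E}}}
\def\M{{\mathcal{M}}}
\def\R{{\mathbb{R}}}
\def\cco{\overline{\mathrm{co}}\,}
\def\ex{\mathrm{ex}\,}
\def\oV{\overline{V}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\allowdisplaybreaks

\title{Generic Lyapunov Convexity and Existence for Nonconvex Variational Problems with Integral Constraints in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the failure of the Lyapunov convexity theorem in infinite dimensions is confined to a meager set. On every nonatomic finite measure space, the integral of an integrably bounded, weakly compact-valued measurable multifunction in a separable Banach space is residual in its closed convex hull, both weakly and in norm. We then prove that nonconvex variational problems with Bochner or Gelfand integral constraints have solutions, with no duality gap, for a generic right-hand side. Saturation of the measure space, which is necessary for existence at all right-hand sides, is not required. For countable control spaces, one residual set serves all cost integrands. For uncountable compact control spaces, this uniformity is equivalent to saturation.
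\end{abstract}

\section{Introduction}
Allocation problems with a continuum of agents, and control problems that are linear in the state, reduce to the family of problems
\begin{equation}
\label{Px}
\begin{aligned}
& \inf_{u\in \M(T,X)} \int_T\varphi(t,u(t))d\mu \\
& \text{s.t. $\int_T \Phi(t,u(t))d\mu\in C+x$ and $u(t)\in U(t)$ a.e.\ $t\in T$.}
\end{aligned}
\tag{$\mathrm{P}_x$}
\end{equation}
Here $(T,\Sigma,\mu)$ is a nonatomic measure space, $\M(T,X)$ is the set of measurable functions into a control space $X$, the function $\Phi$ takes values in a Banach space $E$, and $C\subset E$ is convex. When $E$ is finite dimensional, it has been understood since \cite{ap65} that existence requires no convexity of $\varphi$, $\Phi$, or $U$. The reason is the Lyapunov convexity theorem \cite{ly40}, which gives $\int\Gamma d\mu=\int\cco\Gamma d\mu$ for an integrably bounded, compact-valued measurable multifunction $\Gamma$. This equality can fail in every infinite-dimensional Banach space; see \cite[Chapter IX]{du77}.

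Three remedies are known. The first is approximation: $\int\Gamma d\mu$ is still dense in $\int\cco\Gamma d\mu$ (see \cite{hu77,uh69}), but density does not make an infimum attained. The second restricts the data by a noninjectivity condition on the integration operator; see \cite{kr68,kn75}. The third restricts the measure space: the equality holds for all $\Gamma$ precisely when the space is saturated; see \cite{gp13,ks13,po08,sy08}. Building on \cite{ks14,sa17}, Sagara \cite[Theorems 3.3 and 3.7]{sa19} showed that saturation is likewise necessary and sufficient for all feasible problems with weakly compact data to be solvable, and argued that no general existence theorem should be expected from nonatomicity alone. This leaves out the Lebesgue interval and every other Borel measure on a Polish space.

The aim of this paper is to prove a general existence theorem from nonatomicity alone, at the price of a meager set of right-hand sides. We first show that $\int\Gamma d\mu$ is always \textit{residual} in $\int\cco\Gamma d\mu$ (Theorem \ref{lyap}), and that the range of a nonatomic vector measure in any Banach space is weakly residual in its closed convex hull (Theorem \ref{range}). These results do not yet give optimal controls, because optimal points lie on the lower boundary of the convexified integral, which is usually meager itself. The main result, Theorem \ref{main}, reaches that boundary: for every fixed primitive with weakly compact data, \eqref{Px} has a solution and no duality gap for a weakly generic $x$ in the closure of the feasible right-hand sides. No interior point condition is imposed, so equality constraints are covered. Theorem \ref{count} determines when the generic set can be chosen independently of the cost, and Theorem \ref{gelf} treats dual spaces.

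Baire category was introduced into nonconvex differential inclusions in \cite{ce80,dp82}, where the generic object is the trajectory. In \cite{bmn16,mn18} it gives the bang-bang and Lyapunov theorems for finitely many constraints, and the generic object is an auxiliary cost. Here there are infinitely many constraints, the cost is fixed, and the generic object is the value of the constraint. The passage to optimal controls rests on a result about compact convex sets: a bounded, lower semicontinuous convex function is continuous not only at a generic point, but throughout a fixed portion of the face generated by that point (Proposition \ref{face}).

\section{Preliminaries}
\subsection{Bochner Integrals of Multifunctions}
Throughout, $(T,\Sigma,\mu)$ is a complete nonatomic finite measure space, normalized so that $\mu(T)=1$. Unless otherwise stated, $E$ is a real separable Banach space. We write $\|\cdot\|_1$ for the norm of the Bochner space $L^1(\mu,E)$, and $\ex K$ for the set of extreme points of a convex set $K$. The measure space is \textit{saturated} if its restriction to each set of positive measure has a nonseparable $L^1$ space.

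For a multifunction $\Gamma:T\twoheadrightarrow E$, let $\mathcal{S}^1_\Gamma$ be the set of its Bochner integrable selectors and $\int\Gamma d\mu$ the set of their integrals. We call $\Gamma$ \textit{admissible} if its graph is in $\Sigma\otimes\mathrm{Borel}(E)$, its values are nonempty and weakly compact, and it is integrably bounded, that is, $\sup_{y\in\Gamma(t)}\|y\|$ is dominated by an integrable function.

We use the projection and selection theorems in the following form; see \cite[Theorems III.22 and III.23]{cv77}. If $X$ is a Suslin space and $G\in\Sigma\otimes\mathrm{Borel}(X)$, then the projection of $G$ on $T$ is measurable, and on it there is a measurable function whose graph lies in $G$.

\begin{prop}
\label{known}
Let $\Gamma:T\twoheadrightarrow E$ be admissible.
\begin{enumerate}[\rm(i)]
\item $\cco\Gamma$ is admissible, and $\mathcal{S}^1_{\cco\Gamma}$ is a nonempty, weakly compact, convex subset of $L^1(\mu,E)$.
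\item The weakly compact convex set $\int\cco\Gamma d\mu$ is the norm closure of $\int\Gamma d\mu$. Its support function is $x^*\mapsto\int\sup_{y\in\Gamma(t)}\langle x^*,y\rangle d\mu$.
\item If $g\in\ex\mathcal{S}^1_{\cco\Gamma}$, then $g(t)\in\ex\cco\Gamma(t)\subset\Gamma(t)$ a.e.\ $t\in T$.
\end{enumerate}
\end{prop}

\begin{rem}
For (i) see \cite{cv77,drs93}, and for (ii) see \cite[Sections 2 and 4]{hu77}. Assertion (iii) follows from the selection theorem applied to $\{(t,v)\mid v\ne0,\ g(t)\pm v\in\cco\Gamma(t)\}$, together with Milman's theorem.
\end{rem}

\subsection{Baire Category and Faces of Convex Sets}
A set is \textit{meager} if it is a countable union of nowhere dense sets, and \textit{residual} if its complement is meager. Residual subsets of compact Hausdorff spaces and of completely metrizable spaces are dense. Subsets always carry the relative topology. The following fact is classical; see \cite{fo51}.

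\begin{lem}
\label{fort}
A real-valued lower semicontinuous function $\rho$ on a topological space is continuous at every point outside a meager set.
\end{lem}

\begin{proof}
Each point of discontinuity lies on the boundary of one of the closed sets $\{\rho\le q\}$ with $q$ rational.
\end{proof}

For a convex set $\Delta$ and $x\in\Delta$, define the symmetric convex set
$$
D_\Delta(x):=\{d\mid x+d\in\Delta,\ x-d\in\Delta\}.
$$
Its linear span is $\bigcup_n nD_\Delta(x)$. We say that $x$ \textit{has a finite-dimensional face} if this span is finite dimensional. The next observation goes back to \cite{du62}.

\begin{lem}
\label{dubins}
Let $\Delta$ be a weakly compact convex subset of an arbitrary Banach space and $P$ be a continuous linear operator of finite rank. Then $y\in\Delta$ is an extreme point of $\Delta\cap P^{-1}(Py)$ if and only if $D_\Delta(y)\cap\ker P=\{0\}$, and in this case $y$ has a finite-dimensional face. Points with finite-dimensional faces are weakly dense in $\Delta$.
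\end{lem}

\begin{proof}
The equivalence restates the definition of an extreme point, and the condition makes $P$ injective on the span of $D_\Delta(y)$. Every weak neighborhood of $x\in\Delta$ contains a set of the form $\Delta\cap P^{-1}(Px)$, which has an extreme point by the Krein--Milman theorem.
\end{proof}

Choose a sequence $\{x_n^*\}$ in the unit ball of $E^*$ that separates the points of $E$. The operator $x\mapsto(2^{-n}\langle x_n^*,x\rangle)_n$ from $E$ to $\ell^2$ is injective, and it is weak-to-norm continuous on bounded sets. Hence a weakly compact convex subset of $E$, with its weak topology, is affinely homeomorphic to a norm compact convex subset of $\ell^2$.

\section{Generic Lyapunov Convexity in Banach Spaces}
\subsection{The Case for Multifunctions}
The following purification result underlies both the convexity theorem and the existence theorem.

\begin{prop}
\label{pur}
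Let $\Gamma:T\twoheadrightarrow E$ be admissible, $C\subset E$ be nonempty, closed, and convex, and $\Delta=\int\cco\Gamma d\mu-C$. Let $Z$ be a subset of $\Delta$ endowed with either the weak or the norm topology. Then there is a meager subset $N$ of $Z$ with the following property. If $z\in Z\setminus N$ and
\begin{equation}
\label{room}
z+\theta\left(D_\Delta(z)\cap L\right)\subset Z
\end{equation}
for some $\theta\in(0,1]$ and some closed subspace $L\subset E$ of finite codimension, then $C+z$ meets $\int\ex\cco\Gamma d\mu$.
\end{prop}

\begin{proof}
We may assume that $L^1(\mu,E)$ is separable. Indeed, the graph of $\Gamma$ and its integrable bound are measurable with respect to a countably generated sub-$\sigma$-algebra of $\Sigma$. Adjoining, for each $n$, a partition of $T$ into $n$ sets of equal measure makes this $\sigma$-algebra nonatomic. Replacing $\Sigma$ by its completion leaves $\Delta$ unchanged by Proposition \ref{known}(ii), and can only shrink $\int\ex\cco\Gamma d\mu$.

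Put $Y=\mathcal{S}^1_{\cco\Gamma}$. For $z\in\Delta$ and $f\in Y$, define
$$
M(z):=\left\{g\in Y\;\middle|\;\int_Tgd\mu\in C+z\right\},\qquad \rho_f(z):=\min_{g\in M(z)}\|g-f\|_1.
$$
The set $M(z)$ is nonempty, weakly compact, and convex. The sublevel set
$$
\{\rho_f\le r\}=\left\{\int_Tgd\mu\;\middle|\; g\in Y,\ \|g-f\|_1\le r\right\}-C
$$
is the difference of a weakly compact set and a weakly closed set, so it is weakly closed. Thus $\rho_f$ is lower semicontinuous in both topologies. Let $\{f^j\}$ be norm dense in $Y$. By Lemma \ref{fort}, all the restrictions $\rho_{f^j}|_Z$ are continuous outside a meager subset $N$ of $Z$. Since $|\rho_f-\rho_{f^j}|\le\|f-f^j\|_1$, the same is true of $\rho_f|_Z$ for every $f\in Y$.

Let $z\in Z\setminus N$ satisfy \eqref{room}. By Lemma \ref{fort} and the Baire category theorem, there is $g\in M(z)$ at which all the functions $f\mapsto\|f-f^j\|_1$ on $M(z)$ are weakly continuous. If $f_n\to g$ weakly in $M(z)$, then $\limsup_n\|f_n-g\|_1\le2\|g-f^j\|_1$ for every $j$. Therefore,
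\begin{equation}
\label{pc}
f_n\in M(z)\text{ and }f_n\to g\text{ weakly}\quad\Longrightarrow\quad\|f_n-g\|_1\to0.
\end{equation}
By Proposition \ref{known}(iii), it suffices to prove that $g\in\ex Y$.

Suppose that $g\pm h\in Y$. The finite-dimensional Lyapunov theorem yields, inductively, measurable functions $r_n:T\to\{-1,1\}$ such that $\int r_nr_kd\mu=0$ for $k<n$ and $d_n:=\int r_nhd\mu\in L$. Since $\{r_n\}$ is orthonormal and uniformly bounded, we have $\|d_n\|\to0$, and $r_nh\to0$ weakly in $L^1(\mu,E)$. Both facts are clear for simple $h$ and follow in general by approximation.

We have $g\pm r_nh\in Y$, and hence $z\pm d_n\in\Delta$. By \eqref{room}, the points $z-\theta d_n$ belong to $Z$, and they converge to $z$. Consequently $\rho_g(z-\theta d_n)\to\rho_g(z)=0$, so there are $g_n\in M(z-\theta d_n)$ with $\|g_n-g\|_1\to0$. On the other hand, $g+\theta r_nh\in M(z+\theta d_n)$. The two displacements cancel in the average:
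$$
f_n:=\tfrac12g_n+\tfrac12(g+\theta r_nh)\in M(z).
$$
Since $f_n\to g$ weakly, \eqref{pc} gives
$$
\theta\|h\|_1=\|\theta r_nh\|_1\le2\|f_n-g\|_1+\|g_n-g\|_1\to0.
$$
Thus $h=0$.
\end{proof}

\begin{thm}
\label{lyap}
Let $\Gamma:T\twoheadrightarrow E$ be admissible and $K=\int\cco\Gamma d\mu$. Then $\int\ex\cco\Gamma d\mu$, and hence $\int\Gamma d\mu$, is residual in $K$ for the weak topology and for the norm topology. More generally, it contains a residual subset of $F\cap A$, in either topology, for every closed face $F$ of $K$ and every closed affine subspace $A$ of finite codimension.
\end{thm}

\begin{proof}
Apply Proposition \ref{pur} with $C=\{0\}$ and $Z=F\cap A$. Condition \eqref{room} holds at every $z\in Z$ with $\theta=1$ and $L=A-A$.
\end{proof}

When $E$ is finite dimensional, $A$ may be a single point, and the statement reduces to the classical equality $\int\ex\cco\Gamma d\mu=K$. The next examples show its limits in infinite dimensions.

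Let $\Pi$ be the compact space of Borel probability measures on $[0,1]$. Recall that the nonatomic measures form a dense $G_\delta$ subset of $\Pi$. For a normalized basic sequence $\{e_k\}_{k\ge0}$ in a Banach space, put
\begin{equation}
\label{moment}
\gamma(s):=\sum_{k\ge0}2^{-k}s^ke_k\quad(s\in[0,1]),\qquad b(\nu):=\int_{[0,1]}\gamma d\nu.
\end{equation}
A finite signed measure on $[0,1]$ is determined by its moments. Hence $b$ is injective on such measures, and it maps $\Pi$ homeomorphically onto a norm compact set.

\begin{exmp}[The exceptional set can be dense]
Let $T$ be the Lebesgue interval and $\Gamma(t)=\{0,\gamma(t)\}$. Each point of $K$ equals $\int\xi\gamma dt$ for exactly one $\xi\in L^\infty$ with $0\le\xi\le1$. It belongs to $\int\Gamma dt$ only if $\xi$ is an indicator function. Replacing $\xi$ by $(1-\varepsilon)\xi+\varepsilon/2$ shows that $K\setminus\int\Gamma dt$ is dense in $K$.
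\end{exmp}

\begin{exmp}[Closed bounded values do not suffice]
Let $E=\ell^1\times\ell^2$, let $\gamma$ take values in $\ell^2$, and let $\{s_n\}$ enumerate the rationals in $[0,1]$. Let $\Gamma$ be the constant multifunction whose value is the closed bounded set $\{(\pm a_n,\gamma(s_n))\mid n\ge1\}$, where $\{a_n\}$ is the unit vector basis of $\ell^1$. Put
$$
\Lambda(v,\nu):=\Bigl(v,\ \sum_n|v_n|\gamma(s_n)+(1-\|v\|)b(\nu)\Bigr),\qquad \|v\|\le1,\ \nu\in\Pi.
$$
Then $\int\Gamma d\mu$ consists of the points $\Lambda(v,\nu)$ with $\nu$ concentrated on the rationals, and its closure is the whole range of $\Lambda$. On $\{\|v\|<1\}\times\Pi$, the map $\Lambda$ is a homeomorphism onto a dense open subset of this range. Hence $\int\Gamma d\mu$ is meager in its norm closure, although $E$ has the Radon--Nikodym property.
\end{exmp}

\subsection{The Case for Vector Measures}
In this subsection $E$ need not be separable. Let $m:\Sigma\to E$ be a $\mu$-continuous vector measure, not necessarily of bounded variation. The operator $I_m\xi=\int\xi dm$ from $L^\infty(\mu)$ to $E$ is weak$^*$-to-weak continuous, and it maps $\{0\le\xi\le1\}$ onto $\cco m(\Sigma)$; see \cite[Section IX.1]{du77}. Every nonatomic vector measure is of this kind, with $\mu$ a suitable control measure.

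\begin{lem}
\label{kernel}
Let $\Delta\subset E$ be weakly compact and convex. There is a weakly meager set $N\subset\Delta$ with the following property. If $x\in\Delta\setminus N$, and $\psi\in L^\infty(\mu)\setminus\{0\}$ satisfies $0\le\psi\le1$ and
\begin{equation}
\label{box}
I_m\xi\in D_\Delta(x)\quad\text{whenever }|\xi|\le\psi,
\end{equation}
then $I_m\xi=0$ for some $\xi\ne0$ with $|\xi|\le\psi$.
\end{lem}

\begin{proof}
Take a maximal disjoint family $\{A_i\}$ of sets of positive measure such that $I_m$ is injective on each $L^\infty(A_i)$. This family is countable and may be empty. Let $N_{ik}$ be the set of $x\in\Delta$ for which \eqref{box} holds with some $\psi$ such that $0\le\psi\le\chi_{A_i}$ and $\int\psi d\mu\ge1/k$.

Condition \eqref{box} says that $x+I_m(\sigma\psi)\in\Delta$ for all $\sigma\in L^\infty(\mu)$ with $|\sigma|\le1$. It is therefore closed in $(x,\psi)$ for the product of the weak and weak$^*$ topologies, and so $N_{ik}$ is weakly compact. By nonatomicity, $\{\xi\mid|\xi|\le\psi\}$ spans an infinite-dimensional space when $\psi\ne0$. Since $I_m$ is injective on $L^\infty(A_i)$, no point of $N_{ik}$ has a finite-dimensional face. By Lemma \ref{dubins}, $N_{ik}$ is nowhere dense.

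Put $N=\bigcup_{i,k}N_{ik}$, and let $x$ and $\psi$ be as in the statement. Each $\psi\chi_{A_i}$ also satisfies \eqref{box}, so $\psi$ vanishes a.e.\ on every $A_i$. Choose $\delta>0$ such that $B=\{\psi>\delta\}$ has positive measure. By maximality, $L^\infty(B)$ contains a nonzero element of $\ker I_m$, and we scale it to have norm $\delta$.
\end{proof}

\begin{thm}
\label{range}
For every $x$ in a weakly residual subset of $\cco m(\Sigma)$, all extreme points of $\{\eta\in L^\infty(\mu)\mid0\le\eta\le1,\ I_m\eta=x\}$ are indicator functions. In particular, $m(\Sigma)$ is weakly residual in $\cco m(\Sigma)$.
\end{thm}

\begin{proof}
Apply Lemma \ref{kernel} to $\Delta=\cco m(\Sigma)$, and let $x\in\Delta\setminus N$. The set in question is nonempty, weakly$^*$ compact, and convex, so it has extreme points. For any such point $\eta$, the function $\psi=\min\{\eta,1-\eta\}$ satisfies \eqref{box}. If $\psi\ne0$, the lemma gives $\xi\ne0$ such that $\eta\pm\xi$ belong to the set, a contradiction.
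\end{proof}

\begin{rem}
The use of extreme points and of the kernel of $I_m$ comes from \cite{kr68,kn75,li66}. The exhaustion by the sets $A_i$ is the decomposition of a vector measure into Lyapunov and anti-Lyapunov parts in \cite{kk76}. What Lemma \ref{kernel} adds is that a generic point allows no randomization on the latter part.
\end{rem}

\section{Nonconvex Variational Problems with Integral Constraints}
\subsection{Convex Functions along Generic Faces}
We shall apply Proposition \ref{pur} to the graph of the relaxed value function. This function may be discontinuous, and a meager subset of its graph need not project to a meager set. If the graph is restricted to the points of continuity, the projection is a homeomorphism, but \eqref{room} is no longer evident. This subsection shows that \eqref{room} nevertheless holds at a generic point.

\begin{lem}
\label{cont}
Let $\Delta\subset\ell^2$ be norm compact and convex, and let $\{W_j\}$ be a sequence of bounded, lower semicontinuous, convex functions on $\Delta$. Then the points that have a finite-dimensional face and at which every $W_j$ is continuous are dense in $\Delta$.
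\end{lem}

\begin{proof}
Fix $x\in\Delta$ and $\varepsilon>0$. Choose an orthogonal projection $P$ of finite rank with $\|y-Py\|<\varepsilon$ on $\Delta$, and put $\Delta_P=\{y\in\Delta\mid D_\Delta(y)\cap\ker P=\{0\}\}$. Its complement is the union of the compact sets
$$
\{(y'+y'')/2\mid y',y''\in\Delta,\ Py'=Py'',\ \|y'-y''\|\ge1/k\},\qquad k\ge1.
$$
Thus $\Delta_P$ is a $G_\delta$ set, hence a Baire space. By Lemma \ref{dubins} it meets $P^{-1}(Px)$. Lemma \ref{fort} therefore gives $y\in\Delta_P$ with $\|Py-Px\|<\varepsilon$ at which every $W_j|_{\Delta_P}$ is continuous. The point $y$ has a finite-dimensional face, and $\|y-x\|<3\varepsilon$.

Let $y_n\to y$ in $\Delta$. By Choquet's theorem (see \cite[Section 3]{ph01}), $y_n$ is the barycenter of a probability measure $\nu_n$ concentrated on $\ex(\Delta\cap P^{-1}(Py_n))\subset\Delta_P$. Every weak$^*$ cluster point of $\{\nu_n\}$ is concentrated on $\Delta\cap P^{-1}(Py)$ and has barycenter $y$. Since $y$ is an extreme point of that set, the cluster point is the Dirac measure $\delta_y$; see \cite[Proposition 1.4]{ph01}. Hence $\nu_n\to\delta_y$. As $W_j|_{\Delta_P}$ is bounded and continuous at $y$, Jensen's inequality gives
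$$
W_j(y_n)\le\int W_jd\nu_n\to W_j(y).
$$
Together with lower semicontinuity, this proves that $W_j$ is continuous at $y$.
\end{proof}

\begin{rem}
The existence of extreme points at which a bounded, lower semicontinuous convex function is continuous is due to \cite{ra09}; see also \cite{gor15}. Lemma \ref{cont} is a version for sections of finite codimension.
\end{rem}

\begin{prop}
\label{face}
Let $\Delta\subset E$ be a weakly compact convex set with the weak topology, and let $W:\Delta\to\R$ be bounded, lower semicontinuous, and convex. Then
$$
R:=\left\{x\in\Delta\mid W\text{ is continuous at every point of }x+\tfrac14D_\Delta(x)\right\}
$$
is a dense $G_\delta$ subset of $\Delta$.
\end{prop}

\begin{proof}
We may assume that $\Delta$ is a norm compact subset of $\ell^2$. Write $D=D_\Delta$. The points of discontinuity of $W$ form a countable union of compact sets $F_k$, and each set $\{x\in\Delta\mid(x+\frac14D(x))\cap F_k\ne\emptyset\}$ is compact. Hence $R$ is a $G_\delta$ set.

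To prove density, define for $w\in\Delta$
$$
G(w):=\{(e,r)\in\ell^2\times\R\mid e\in D(w),\ W(w+e/2)\le r\le\sup W\}.
$$
This multifunction has nonempty values and a compact convex graph. Hence $w\mapsto\mathrm{dist}(p,G(w))$ is bounded, lower semicontinuous, and convex for every $p\in\ell^2\times\R$. Apply Lemma \ref{cont} to these functions with $p$ in a countable dense set. We obtain a dense set of points $y\in\Delta$ that have a finite-dimensional face and satisfy
\begin{equation}
\label{inner}
\lim_{w\to y}\mathrm{dist}(p,G(w))=0\quad\text{for every }p\in G(y).
\end{equation}
We show that each such $y$ belongs to $R$. Fix $d\in\frac12D(y)$ and $\varepsilon>0$, and put $z=y+d/2$. It suffices to prove that $W(z')\le W(z)+\varepsilon$ for all $z'\in\Delta$ near $z$. Let $P$ be the orthogonal projection onto the finite-dimensional space $E_y$ spanned by $D(y)$.

\textit{Step 1.} There is an open neighborhood $O$ of $y$ in $\Delta$ on which
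$$
Q(w):=\{e\in D(w)\mid Pe=d,\ W(w+e/2)\le W(z)+\varepsilon\}
$$
is nonempty. Indeed, $d$ is an interior point of $D(y)$ in $E_y$, so the convex function $e\mapsto W(y+e/2)$ on $D(y)$ is continuous at $d$. Choose a simplex in $E_y$ that contains $d$ in its interior and whose vertices $d_i\in D(y)$ satisfy $W(y+d_i/2)<W(z)+\varepsilon$. (It is a single point if $E_y=\{0\}$.) By \eqref{inner}, for all $w$ near $y$ there are $e_i\in D(w)$ with $W(w+e_i/2)<W(z)+\varepsilon$, so close to $d_i$ that $d$ is a convex combination of the points $Pe_i$. The same combination of the $e_i$ belongs to $Q(w)$.

\textit{Step 2.} For $z'\in\Delta$, define
$$
B(z'):=\left\{w\in\Delta\mid z'+\tfrac12(y-w)\in\Delta,\ \|P(w-y)\|\le\|z'-z\|\right\}.
$$
This set is compact and convex, and it contains $y$. We claim that $B(z')\subset O$ for all $z'$ near $z$. Otherwise, compactness gives $v\ne0$ with $y+v\in\Delta$, $z-v/2\in\Delta$, and $Pv=0$. Then $y+v/3\in\Delta$ and
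$$
y-v/3=\tfrac23(z-v/2)+\tfrac13(y-d)\in\Delta.
$$
Hence $v\in E_y$, and so $v=Pv=0$, a contradiction.

\textit{Step 3.} Fix $z'$ with $B(z')\subset O$. For $w\in B(z')$ and $e\in Q(w)$, put
$$
w^+:=\tfrac13(w-e)+\tfrac23z'\in\Delta.
$$
Using $Pe=d$ and $P(z-y)=d/2$, we compute
\begin{align*}
z'+\tfrac12(y-w^+)&=\tfrac23\left(z'+\tfrac12(y-w)\right)+\tfrac16(w+e)+\tfrac16y\in\Delta,\\
P(w^+-y)&=\tfrac13P(w-y)+\tfrac23P(z'-z).
\end{align*}
Therefore $w^+\in B(z')$. The multifunction $w\mapsto\frac13(w-Q(w))+\frac23z'$ thus maps $B(z')$ into itself, and it has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem (see \cite[Corollary 17.55]{ab06}), there are $w\in B(z')$ and $e\in Q(w)$ with $w^+=w$. This means that $z'=w+e/2$, and the definition of $Q(w)$ yields $W(z')\le W(z)+\varepsilon$.
\end{proof}

\subsection{The Case for Bochner Integrals}
From now on $X$ is a metrizable Suslin space, for instance a Polish space, and $C$ is a nonempty closed convex subset of $E$. The hypotheses on the primitive are the following.

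\begin{description}
\item[$\mathbf{(H_1)}$] $\varphi:T\times X\to\R$ and $\Phi:T\times X\to E$ are $\Sigma\otimes\mathrm{Borel}(X)$-measurable.
\item[$\mathbf{(H_2)}$] $U:T\twoheadrightarrow X$ has nonempty values and its graph is in $\Sigma\otimes\mathrm{Borel}(X)$.
\item[$\mathbf{(H_3)}$] The multifunction $\Gamma(t):=\{(\varphi(t,a),\Phi(t,a))\mid a\in U(t)\}$ is integrably bounded and has weakly compact values in $\R\times E$.
\end{description}

These are the hypotheses on $(\varphi,\Phi,U)$ in \cite[Theorem 3.3]{sa19}, without continuity in the control. By the projection theorem, $\{t\mid\Gamma(t)\cap O\ne\emptyset\}\in\Sigma$ for every open set $O$. Since its values are closed, $\Gamma$ has a measurable graph (see \cite[Theorem III.30]{cv77}), so it is admissible. By the selection theorem, its measurable selectors are precisely the functions $(\varphi(\cdot,u(\cdot)),\Phi(\cdot,u(\cdot)))$ with $u$ a measurable selector of $U$.

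Let $V(x)$ be the infimum in \eqref{Px}, with $V(x)=+\infty$ if no control is feasible. Put
$$
\widehat\Delta:=\int_T\cco\Gamma d\mu-(\{0\}\times C),
$$
and let $\Delta$ be the projection of $\widehat\Delta$ on $E$. By Proposition \ref{known}, $\Delta$ is closed and convex, and it is the norm closure of $\mathrm{dom}\,V$. In particular it does not depend on $\varphi$. The \textit{relaxed value function} is
$$
\oV(x):=\min\{r\in\R\mid(r,x)\in\widehat\Delta\},\qquad x\in\Delta.
$$
It is bounded and convex, and $\oV\le V$. Its epigraph $\int\cco\Gamma d\mu+(\R_+\times(-C))$ is weakly closed and is the closure of the epigraph of $V$. Hence $\oV$ is weakly lower semicontinuous and agrees on $\Delta$ with the biconjugate of $V$. In terms of the Hamiltonian $H(t,x^*)=\sup_{a\in U(t)}\{\langle x^*,\Phi(t,a)\rangle-\varphi(t,a)\}$, this reads
\begin{equation}
\label{dual}
\oV(x)=\sup_{x^*\in E^*}\left\{\inf_{c\in C}\langle x^*,x+c\rangle-\int_TH(t,x^*)d\mu\right\}.
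\end{equation}
Thus $V(x)-\oV(x)$ is both the relaxation gap and the duality gap. Define
$$
\E_\varphi:=\{x\in\Delta\mid\text{\eqref{Px} has a solution and }V(x)=\oV(x)\}.
$$

\begin{thm}
\label{main}
Under hypotheses $\mathrm{(H_1)}$--$\mathrm{(H_3)}$, the following assertions hold.
\begin{enumerate}[\rm(i)]
\item If $C$ is weakly compact, then $\Delta$ is weakly compact and $\E_\varphi$ is weakly residual in $\Delta$.
\item For every $C$, the set $\{(\oV(x),x)\mid x\in\E_\varphi\}$ is norm residual and dense in the graph of $\oV$. If $\Delta$ has an interior point, then $\E_\varphi$ is norm residual in $\Delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $z_x=(\oV(x),x)$. We apply Proposition \ref{pur} in $\R\times E$ to $\Gamma$ and $\{0\}\times C$. Its conclusion at $z_x$ provides a feasible control for \eqref{Px} with cost $\oV(x)$, so that $x\in\E_\varphi$.

Let $(\rho,d)\in D_{\widehat\Delta}(z_x)$ and $s\in[0,1]$. Then $d\in D_\Delta(x)$ and $\oV(x\pm sd)\le\oV(x)\pm s\rho$. By the convexity of $\oV$, neither inequality is strict. Hence
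\begin{equation}
\label{affine}
z_x+s(\rho,d)=z_{x+sd}.
\end{equation}

(i): The set $\Delta$ is a difference of two weakly compact sets, so it is weakly compact. Let $\Delta_0$ be the set of points at which $\oV:\Delta\to\R$ is weakly continuous, and give $Z=\{z_x\mid x\in\Delta_0\}$ the weak topology. The map $x\mapsto z_x$ is a homeomorphism of $\Delta_0$ onto $Z$. The exceptional set of Proposition \ref{pur} therefore corresponds to a set $N$ that is meager in $\Delta_0$, and hence in $\Delta$. Let $R\subset\Delta_0$ be the dense $G_\delta$ set given by Proposition \ref{face} for $W=\oV$. For $x\in R$, \eqref{affine} shows that $z_x+\frac14D_{\widehat\Delta}(z_x)\subset Z$. Thus $R\setminus N\subset\E_\varphi$.

(ii): Give $Z=\{z_x\mid x\in\Delta\}$ the norm topology. It is obtained from the closed epigraph of $\oV$ by removing its translates by $(1/k,0)$ for $k\ge1$. Hence $Z$ is a $G_\delta$ set and a Baire space. By \eqref{affine}, condition \eqref{room} holds at every point of $Z$ with $\theta=1$, which gives the first assertion. The bounded convex function $\oV$ is continuous on $\mathrm{int}\,\Delta$, so $x\mapsto z_x$ maps $\mathrm{int}\,\Delta$ homeomorphically onto an open subset of $Z$. Hence $\mathrm{int}\,\Delta\setminus\E_\varphi$ is meager. If $\mathrm{int}\,\Delta$ is nonempty, it is dense in $\Delta$, and the second assertion follows.
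\end{proof}

\begin{exmp}
Let $A$ generate a strongly continuous semigroup on $E$, let $X$ be compact, and let $f:[0,1]\times X\to E$ and $\varphi$ be integrably bounded Carath\'eodory functions. Consider mild solutions of $\dot y=Ay+f(t,u)$ with $y(0)=0$. Take $\Phi(t,a)=e^{(1-t)A}f(t,a)$, $U\equiv X$, and $C=\{0\}$. By Theorem \ref{main}(i), a weakly generic point in the closure of the reachable set at time $1$ is reached exactly, at minimal cost $\int\varphi(t,u(t))dt$, by an ordinary control. No controllability or convexity is assumed.
\end{exmp}

\begin{rem}
When $\Delta$ is norm compact, the two topologies on it coincide, and (i) is also a statement about the norm topology. We do not know whether $\E_\varphi$ is always norm residual in $\Delta$ when $\Delta$ is not norm compact and has empty interior.
\end{rem}

\subsection{The Case for Countable Control Spaces}
The residual set in Theorem \ref{main} depends on $\varphi$. Fix $(\Phi,U)$ such that $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ hold with $\varphi=0$, and call $\varphi$ a \textit{cost integrand} if they hold for $(\varphi,\Phi,U)$. On a saturated measure space, $\int\Gamma d\mu=\int\cco\Gamma d\mu$ by \cite{po08,sy08}, so $\E_\varphi=\Delta$ for every cost integrand. The next theorem shows how much of this uniformity survives without saturation.

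\begin{thm}
\label{count}
\begin{enumerate}[\rm(i)]
\item If $X$ is countable and $C$ is weakly compact, then there is a weakly residual set $R\subset\Delta$ such that $R\subset\E_\varphi$ for every cost integrand $\varphi$.
\item Suppose that $X$ is uncountable and compact, $E$ is infinite dimensional, and $(T,\Sigma,\mu)$ is not saturated. Let $U\equiv X$ and $C=\{0\}$. Then there is a bounded Carath\'eodory function $\Phi$ such that, for each $x$ in a residual subset of the norm compact set $\Delta$, problem \eqref{Px} is feasible but has no solution for some bounded Carath\'eodory integrand $\varphi$.
\end{enumerate}
\end{thm}

\begin{proof}
(i): For $a,a'\in X$, put $T_{aa'}=\{t\mid a,a'\in U(t)\}$ and define the vector measure
$$
m_{aa'}(A):=\int_{A\cap T_{aa'}}\left(\Phi(t,a)-\Phi(t,a')\right)d\mu.
$$
Let $R$ be the complement in $\Delta$ of the union of the meager sets that Lemma \ref{kernel} assigns to these countably many measures. Fix $x\in R$ and a cost integrand $\varphi$, and write $\Psi=(\varphi,\Phi)$. Let $g$ be an extreme point of the nonempty weakly compact convex set
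$$
M:=\left\{g\in\mathcal{S}^1_{\cco\Gamma}\;\middle|\;\int_Tgd\mu\in\{\oV(x)\}\times(C+x)\right\}.
$$
It suffices to show that $g(t)\in\Gamma(t)$ a.e.

Every point of $\cco\Gamma(t)$ is the barycenter of a probability measure on the countable, weakly compact set $\Gamma(t)$; see \cite[Proposition 1.2]{ph01}. The selection theorem, applied in $\ell^1(X)$, gives measurable weights $p_a(t)\ge0$ that sum to one, vanish for $a\notin U(t)$, and satisfy $g(t)=\sum_ap_a(t)\Psi(t,a)$ a.e. Suppose that $g(t)\notin\Gamma(t)$ on a set of positive measure. Then there are $a,a'\in X$ and a set $B$ of positive measure on which $p_a>0$, $p_{a'}>0$, and $\Psi(t,a)\ne\Psi(t,a')$.

Put $\psi=\chi_B\min\{p_a,p_{a'}\}$ and $h_\xi=\xi(\Psi(\cdot,a)-\Psi(\cdot,a'))$. For $|\xi|\le\psi$ we have $g\pm h_\xi\in\mathcal{S}^1_{\cco\Gamma}$. Hence the $E$-component $I_{m_{aa'}}\xi$ of $\int h_\xi d\mu$ belongs to $D_\Delta(x)$. Lemma \ref{kernel} gives such a $\xi\ne0$ with $\int h_\xi d\mu=(\rho,0)$ for some $\rho\in\R$. Then $(\oV(x)\pm\rho,x)\in\widehat\Delta$, which forces $\rho=0$. Thus $g\pm h_\xi\in M$ with $h_\xi\ne0$, a contradiction.

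(ii): Choose $S\in\Sigma$ of positive measure whose $L^1$ space is separable, and let $\mu_S$ be the normalized restriction of $\mu$ to $S$. By the isomorphism theorem for separable nonatomic measure algebras (see \cite[Section 41]{ha50}), there is a uniformly distributed function $\tau:S\to[0,1]$ that generates the measurable subsets of $S$ up to null sets. Since $X$ contains a Cantor set, Tietze's theorem gives a continuous surjection $q:X\to[0,1]$, and $q$ has a Borel right inverse $\kappa$. With $\gamma$ and $b$ as in \eqref{moment}, put
$$
\Phi(t,a):=\mu(S)^{-1}\chi_S(t)\gamma(q(a)).
$$
Then $\Delta=b(\Pi)$, and $u$ is feasible for $x=b(\nu)$ if and only if $q\circ u$ has distribution $\nu$ under $\mu_S$.

Let $\nu\in\Pi$ be nonatomic, with continuous distribution function $F$ and quantile function $F^{-1}$. The corresponding points $x=b(\nu)$ are residual in $\Delta$. Define
$$
\varphi(t,a):=\bigl|\tau(t)-|2F(q(a))-1|\bigr|\quad\text{for }t\in S,
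$$
and $\varphi(t,a)=0$ otherwise. For every uniformly distributed $\eta:S\to[0,1]$, a control equal to $\kappa\circ F^{-1}\circ\eta$ on $S$ is feasible and has cost $\int_S\bigl|\tau-|2\eta-1|\bigr|d\mu$. Let $\theta_n$ translate the two halves of each interval $I=[j/n,(j+1)/n)$ onto the two intervals of length $1/(2n)$ that form $\{s\mid|2s-1|\in I\}$, up to endpoints. This map preserves Lebesgue measure, and the choice $\eta=\theta_n\circ\tau$ gives a cost of at most $1/n$. Hence $V(x)=0$.

If $u$ were a solution, then $\eta=F\circ q\circ u$ would be uniformly distributed, with $|2\eta-1|=\tau$ a.e.\ on $S$. The event $\{\eta>1/2\}$ would have probability $1/2$ and be independent of $\tau$. By the choice of $\tau$, it would be independent of itself, which is impossible.
\end{proof}

\begin{rem}
Let $E$ be infinite dimensional and $X$ be compact. By Theorem \ref{count}, a weakly residual set that serves all cost integrands exists for every $(\Phi,U,C)$ with $C$ weakly compact if and only if $X$ is countable or the measure space is saturated. The construction in (ii) adapts the familiar examples in which mass must be split between two branches; compare \cite{ks09,sa17}.
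\end{rem}

\subsection{The Case for Gelfand Integrals}
Finally, let $\Phi$ take values in the dual $E^*$ of a separable Banach space, and let $C\subset E^*$ be nonempty, weakly$^*$ compact, and convex. Denote by $(\mathrm{P}^*_{x^*})$ the problem obtained from \eqref{Px} with the constraint $w^*\text{-}\int\Phi(t,u(t))d\mu\in C+x^*$. Here the Gelfand integral is defined by $\langle w^*\text{-}\int fd\mu,x\rangle=\int\langle f,x\rangle d\mu$ for all $x\in E$. Hypotheses $\mathrm{(H_1^*)}$ and $\mathrm{(H_3^*)}$ are obtained from $\mathrm{(H_1)}$ and $\mathrm{(H_3)}$ by using the weak$^*$ topology and its Borel $\sigma$-algebra. Let $V$ be the value function, $\Delta$ the weak$^*$ closure of $\mathrm{dom}\,V$, and $H(t,x)=\sup_{a\in U(t)}\{\langle\Phi(t,a),x\rangle-\varphi(t,a)\}$.

\begin{thm}
\label{gelf}
\begin{enumerate}[\rm(i)]
\item Let $\Gamma:T\twoheadrightarrow E^*$ be integrably bounded, with nonempty weakly$^*$ compact values and graph in $\Sigma\otimes\mathrm{Borel}(E^*,w^*)$. Then $w^*\text{-}\int\Gamma d\mu$ is weakly$^*$ residual in its weakly$^*$ closed convex hull.
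\item Under $\mathrm{(H_1^*)}$, $\mathrm{(H_2)}$, and $\mathrm{(H_3^*)}$, the set $\Delta$ is weakly$^*$ compact and convex. For every $x^*$ in a weakly$^*$ residual subset of $\Delta$, problem $(\mathrm{P}^*_{x^*})$ has a solution and
$$
V(x^*)=\sup_{x\in E}\left\{\inf_{c\in C}\langle x^*+c,x\rangle-\int_TH(t,x)d\mu\right\}.
$$
If $X$ is countable, this subset can be chosen independently of $\varphi$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\{x_n\}$ be dense in the unit ball of $E$, and define $J:E^*\to\ell^2$ by $Jx^*=(2^{-n}\langle x^*,x_n\rangle)_n$. This bounded injective operator is a weak$^*$-to-norm homeomorphism on each closed ball. It is therefore a Borel isomorphism of $(E^*,w^*)$ onto its $\sigma$-compact range. Comparing coordinates shows that $J(w^*\text{-}\int fd\mu)=\int Jfd\mu$ for every integrably bounded measurable $f$.

(i): The multifunction $J\Gamma$ has compact values. It is admissible by the projection theorem, since $(E^*,w^*)$ is a Suslin space. Moreover, $J$ maps the bounded set $w^*\text{-}\int\Gamma d\mu$ onto $\int J\Gamma d\mu$. Hence it maps the weakly$^*$ closed convex hull of that set homeomorphically onto $\int\cco J\Gamma d\mu$. Apply Theorem \ref{lyap}.

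(ii): The primitive $(\varphi,J\Phi,U,JC)$ satisfies $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ in $\ell^2$, and $JC$ is compact and convex. Its problem with right-hand side $Jx^*$ has the same feasible controls and cost as $(\mathrm{P}^*_{x^*})$. Since $\Delta$ is bounded, the closure of the feasible right-hand sides of the new problem is the norm compact set $J\Delta$, on which the weak and norm topologies coincide. Theorems \ref{main}(i) and \ref{count}(i) give the required residual sets. On them, \eqref{dual} yields the stated formula with the supremum restricted to the vectors $x=\sum_n2^{-n}p_nx_n$ with $p\in\ell^2$. The unrestricted supremum is at most $V(x^*)$ by the definition of $H$, so equality holds.
\end{proof}

\end{document}
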